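\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof for Projection-Free Online Convex Optimization\\
with Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online convex optimization with adversarial time-varying constraints,
when the fixed feasible set is available only through a linear optimization
oracle (LOO). Garber and Kretzu proved that $T$ oracle calls over $T$ rounds
suffice for $O(T^{3/4}\sqrt{\log T})$ regret and $O(T^{7/8})$ constraint
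violation, simultaneously on all intervals whose constraints can be satisfied.
We give a self-contained proof of this result by telescoping one squared
Euclidean norm. The underlying algorithm maintains two moving averages and calls
the oracle once per round. It has no blocks, inner loops or approximate
projections. The proof also removes the logarithm from the regret and uses only
first-order feedback.
\end{abstract}

\section{Introduction}
In online convex optimization (OCO) \citep{Z03}, a learner picks on each round
$t=1,\dots,T$ a point $x_t$ in a compact convex set $\mK\subset\reals^n$, and then
pays $f_t(x_t)$ for a convex loss $f_t$ selected by an adversary. In \emph{OCO
with time-varying constraints} the adversary also reveals a convex function $g_t$,
and the learner is separately charged $g_t^+(x_t):=\max\{g_t(x_t),0\}$. In the
spirit of adaptive regret \citep{HS09}, we measure both costs on every interval
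$[s,e]$ of rounds. The comparators for this interval form the set
\[
\hK_{s,e}:=\{u\in\mK:\ g_t(u)\le 0\ \text{ for all } t\in[s,e]\},
\]
and when it is nonempty, the \emph{regret} and the \emph{constraint violation} are
\[
\sum_{t=s}^e f_t(x_t)-\min_{u\in\hK_{s,e}}\sum_{t=s}^e f_t(u)
\qquad\text{and}\qquad \sum_{t=s}^e g_t^+(x_t).
\]

On sets such as flow polytopes, minimizing a linear function is much cheaper than
projecting. This is the reason for studying learners that reach $\mK$ only through
a linear optimization oracle (LOO) \citep{HK12}. The main theorem of
\citet[Theorem 3.1]{GK24} provides such a learner with at most $T$ oracle calls
and, on every interval with $\hK_{s,e}\ne\emptyset$,
\begin{equation}\label{eq:GK}
\text{regret } O\big(RG_fT^{3/4}\sqrt{\log T}\big)
\qquad\text{and}\qquad
\text{violation } O\big(RG_gT^{7/8}\big).
\end{equation}
Here $R$ bounds the radius of $\mK$, and $G_f,G_g$ are Lipschitz constants. Their
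learner groups the rounds into blocks. After each block it solves a penalized
proximal problem and runs the two nested loops of an approximately-feasible
projection, whose correctness and oracle complexity are imported from
\citet{GK23}. The bounds are proved for an infeasible sequence and then
transferred to the played one.

Later, \citet{WWZ25} and \citet{S26} reduced the violation to
$\tilde O(T^{3/4})$ by combining Lipschitz-adaptive versions of online Frank-Wolfe
with the Lyapunov method of \citet{SV24}. These results assume a point satisfying
all $T$ constraints and do not cover arbitrary intervals. For static regret without
time-varying constraints, \citet{W26} analyze online Frank-Wolfe with a potential
that compares it to follow-the-regularized-leader, and \citet{A26} gives a short
analysis of a blocked method with an inner Frank-Wolfe loop. The only proof of the
interval guarantee \eqref{eq:GK} that we know of is the original one.

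Several of our ingredients are borrowed. Pulling an infeasible gradient iterate
toward a Frank-Wolfe iterate is an idea of \citet{GK22}. In offline optimization,
\citet{AN22} couple an infeasible sequence to LOO outputs through a quadratic
Lyapunov function. Our constraint step is that of \citet{P69}, which \citet{HA25}
use for OCO with a fixed constraint. Bounding the squared violations first follows
\citet{YL18}, and extracting the violation from the trivial lower bound on regret
follows \citet{MJY12}. The part we believe to be new is the update
\eqref{eq:update} together with its analysis in Lemma~\ref{lem:main}.

\subsection{Contributions (in brief)}
\textbf{I.} We show that one LOO call per round yields the basic inequality of
online gradient descent on every interval, up to an additive $O(R^2\sqrt T)$. No
convergence rate for Frank-Wolfe is used, and no estimate of how closely one
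sequence tracks another. See Section~\ref{sec:tool}.

\smallskip\noindent
\textbf{II.} One substitution into this inequality gives both bounds in
\eqref{eq:GK}, with absolute constants and without the logarithm. The learner is
first-order, a case in which \citet[Theorem 4.1]{GK24} treat only the interval
$[1,T]$. See Section~\ref{sec:main}.

\smallskip
These two steps are the entire proof, and its brevity comes from using a simpler
learner. For readers who want \eqref{eq:GK} for the particular iterates of Garber
and Kretzu, Appendix~\ref{app} gives a separate, self-contained derivation.

\section{Preliminaries}
\subsection{Assumptions and notation}
We work under the assumptions of \citet{GK24}. Norms are Euclidean and $\ball$ is
the unit ball. The set $\mK$ is compact and convex, with $0\in\mK\subseteq R\ball$.
On $R\ball$, the functions $f_t$ and $g_t$ are convex and have subgradients of norm
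at most $G_f>0$ and $G_g>0$, respectively. Given $w\in\reals^n$, the LOO returns a
minimizer of $w^\top v$ over $v\in\mK$. All arguments are deterministic, so the
adversary may be adaptive.

\subsection{Gradient steps via a single linear optimization}\label{sec:tool}
Let $d_t$ be a step that becomes known after $x_t$ is played. Gradient descent
would project $z_t:=x_t-d_t$ onto $\mK$. We instead keep a moving average $y_t$ of
the points $z_t$, and let $x_t$ take one Frank-Wolfe step toward it. Starting from
$x_1=y_1\in\mK$, and with $\sigma:=1/(2\sqrt T)$, set
\begin{equation}\label{eq:update}
v_t\in\argmin_{v\in\mK}\,(x_t-y_t)^\top v,\qquad
\begin{aligned}
x_{t+1}&=(1-\sigma)x_t+\sigma v_t,\\
y_{t+1}&=(1-\sigma)y_t+\sigma z_t.
\end{aligned}
\end{equation}
By convexity, every $x_t$ lies in $\mK$.

The proof below rests on a cancellation. Let $\gamma=(x_t-y_t)^\top(x_t-v_t)$ be the
Frank-Wolfe gap, and let $u\in\mK$. To first order, moving $y_t$ toward $x_t$ raises
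$\|y_t-u\|^2$ by at most $2\sigma\gamma$, while moving $x_t$ toward $v_t$ lowers
$\|x_t-y_t\|^2$ by $2\sigma\gamma$. The gap drops out of the sum of these two squared
distances, so no inner loop is needed to make it small.

\begin{lemma}\label{lem:main}
Suppose $\|d_t\|\le 2R$ for all $t$. Then for all $u\in\mK$ and $1\le s\le e\le T$,
the iterates \eqref{eq:update} satisfy
\[
\sum_{t=s}^e\Big(2d_t^\top(x_t-u)-\|d_t\|^2\Big)\le 128R^2\sqrt T .
\]
\end{lemma}

\begin{proof}
In $\reals^{2n}$, let
\[
p_t:=(x_t-y_t,\ y_t-u),\qquad q_t:=(v_t-z_t,\ z_t-u),
\]
so that $p_{t+1}=(1-\sigma)p_t+\sigma q_t$. Since $\|z_t\|\le 3R$, the centered ball
of radius $\sqrt{32}\,R$ contains every $q_t$. It also contains $p_1$, and hence
every $p_t$.

Fix $t$ and put $a=x_t-y_t$ and $b=y_t-z_t$. Then $a+b=d_t$,
$p_t=(a,\ x_t-u-a)$ and $q_t-p_t=(v_t-x_t+b,\ -b)$. Using first
$a^\top v_t\le a^\top u$ and then $4a^\top b\le\|a+b\|^2$,
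\begin{align*}
p_t^\top(q_t-p_t)&=a^\top(v_t-x_t)+b^\top(u-x_t)+2a^\top b\\
&\le d_t^\top(u-x_t)+\tfrac12\|d_t\|^2 .
\end{align*}
Expanding $\|p_t+\sigma(q_t-p_t)\|^2$, with $\|q_t-p_t\|^2\le128R^2$, we get
\[
2d_t^\top(x_t-u)-\|d_t\|^2\le\frac{\|p_t\|^2-\|p_{t+1}\|^2}{\sigma}+128\sigma R^2 .
\]
Over $t\in[s,e]$ the right side sums to at most
$32R^2/\sigma+128\sigma R^2T=128R^2\sqrt T$.
\end{proof}

\section{Polyak-step-based Algorithm with Adaptive Regret Guarantees}\label{sec:main}
Algorithm~\ref{alg:main} takes $d_t$ to be a gradient step for the loss plus half of
a Polyak step $c_t$ for the constraint. The Polyak step is skipped if it would be
longer than $2R$. This happens only when no point of $\mK$ satisfies the current
constraint, and skipping keeps such rounds from harming later intervals.

\begin{algorithm}[ht]
\caption{LOO-based Moving-Average Method}\label{alg:main}
\begin{algorithmic}
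\STATE \textbf{Data:} horizon $T$, step size $\eta$, initial point $x_1=y_1\in\mK$
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$; observe $g_t(x_t)$, $\nabla f_t\in\partial f_t(x_t)$ and
$\nabla g_t\in\partial g_t(x_t)$
\STATE $c_t\gets\dfrac{g_t(x_t)}{\|\nabla g_t\|^2}\,\nabla g_t$ \ if
$0<g_t(x_t)\le 2R\|\nabla g_t\|$, \ and $c_t\gets0$ otherwise
\STATE $d_t\gets\eta\nabla f_t+\frac12c_t$
\STATE Obtain $(x_{t+1},y_{t+1})$ from \eqref{eq:update} \COMMENT{one LOO call}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $\eta=R/(G_fT^{1/4})$. Algorithm~\ref{alg:main} plays only points of
$\mK$ and makes $T$ calls to the LOO. For all $1\le s\le e\le T$ with
$\hK_{s,e}\neq\emptyset$, it satisfies
\[
\sum_{t=s}^e f_t(x_t)-\min_{u\in\hK_{s,e}}\sum_{t=s}^e f_t(u)\le 65\,RG_fT^{3/4}
\qquad\text{and}\qquad
\sum_{t=s}^e g_t^+(x_t)\le 17\,RG_gT^{7/8}.
\]
\end{theorem}

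As in \citet{GK24}, the tuning involves only $T$, $R$ and $G_f$, and the constraints
outside $[s,e]$ need not be satisfiable.

\begin{proof}
Feasibility and the number of calls are clear from \eqref{eq:update}. On every round
$\|c_t\|\le2R$ and $\eta G_f\le R$, so $\|d_t\|\le2R$ and Lemma~\ref{lem:main} applies.

Let $u\in\hK_{s,e}$ and $t\in[s,e]$. Convexity and $g_t(u)\le0$ give
\[
g_t(x_t)\le\nabla g_t^\top(x_t-u)\le2R\|\nabla g_t\|.
\]
So the Polyak step is taken whenever $g_t(x_t)>0$, and we have
\begin{equation}\label{eq:polyak}
c_t^\top(x_t-u)\ge\|c_t\|^2,\qquad g_t^+(x_t)\le G_g\|c_t\|,
\end{equation}
both being trivial when $g_t(x_t)\le0$. Together with the convexity of $f_t$, this
gives
\[
2d_t^\top(x_t-u)\ge2\eta\big(f_t(x_t)-f_t(u)\big)+\|c_t\|^2,
\qquad\text{while}\qquad
\|d_t\|^2\le2\eta^2G_f^2+\tfrac12\|c_t\|^2 .
\]
Since $2\eta^2G_f^2T=2R^2\sqrt T$, Lemma~\ref{lem:main} yields
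\begin{equation}\label{eq:joint}
2\eta\sum_{t=s}^e\big(f_t(x_t)-f_t(u)\big)+\frac12\sum_{t=s}^e\|c_t\|^2
\le130R^2\sqrt T .
\end{equation}
Dropping the second term and dividing by $2\eta$ proves the regret bound.

The first term of \eqref{eq:joint} is at least $-2\eta\cdot2RG_fT=-4R^2T^{3/4}$, so
$\sum_{t=s}^e\|c_t\|^2\le268R^2T^{3/4}$. By \eqref{eq:polyak} and Cauchy-Schwarz,
\[
\sum_{t=s}^e g_t^+(x_t)\le G_g\sqrt{T\cdot268R^2T^{3/4}}\le17\,RG_gT^{7/8}.\qedhere
\]
\end{proof}

\appendix
\section{The Original Block Algorithm}\label{app}
Nothing above depends on this appendix. It proves \eqref{eq:GK} for Algorithm 3 of
\citet{GK24} itself, including the oracle count, by condensing the arguments of
\citet{GK23,GK24}.

\paragraph{The algorithm.}
Let $\sqrt T\ge2$ be an integer, $\alpha=G_fT^{1/4}/R$ and
$\epsilon=61R^2T^{-1/2}\log T$. The rounds are split into $\sqrt T$ consecutive blocks
$\mathcal T_m$ of length $\sqrt T$, and $x_1=\tilde y_1\in\mK$. In block $m$ the learner
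plays $x_m$, averages subgradients of the block's losses at $\tilde y_m$ into
$\bar\nabla_m$, and computes
\[
y_{m+1}=\argmin_{y\in R\ball}\Big\{\bar\nabla_m^\top y
+\sqrt T\sum_{t\in\mathcal T_m}g_t^+(y)+\frac\alpha2\|y-\tilde y_m\|^2\Big\}.
\]
The pair $(x_{m+1},\tilde y_{m+1})$ is the output of the following routine, started at
$(x,y)=(x_m,y_{m+1})$. Write $\rho=\|x-y\|^2$. If $\rho\le3\epsilon$, return $(x,y)$ at
once. Otherwise, repeatedly call the LOO for $v\in\argmin_{v\in\mK}(x-y)^\top v$, set
$\gamma=(x-y)^\top(x-v)$, and apply the first rule that fits:
\begin{itemize}
\item if $\rho\le3\epsilon$, return $(x,y)$;
\item if $\gamma\le\epsilon$, \emph{pull}: replace $y$ by $y-\frac23(y-x)$;
\item otherwise, \emph{search}: replace $x$ by the point of the segment $[x,v]$ nearest
to $y$.
\end{itemize}

\begin{theorem}[\citealp{GK24}]
This algorithm makes at most $T$ calls to the LOO. On every interval with
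$\hK_{s,e}\ne\emptyset$, its regret is $O(RG_fT^{3/4}\sqrt{\log T})$ and its violation is
at most $O(RG_gT^{7/8})+5RG_f$.
\end{theorem}
A $T$-independent term of order $RG_f$ also arises in the original proof, where it is
absorbed into the $O(\cdot)$.

\begin{proof}
\emph{Oracle calls.} Initially $\rho\le4R^2$, so we may assume $3\epsilon<4R^2$. A search
does not increase $\rho$, and a pull divides it by $9$. Hence $y$ takes at most
$2+\log_9(4R^2/(3\epsilon))\le\log T$ values. For fixed $y$, let
\[
H=\tfrac12\rho-\tfrac12\operatorname{dist}(y,\mK)^2+\epsilon\ \in[\epsilon,4R^2].
\]
Convexity gives $H-\epsilon\le\gamma$, so $H\le2\gamma$ at a search. Comparing with the
point $x+\tau(v-x)$ for $\tau=H/(8R^2)$, the search lowers $H$ by at least
$\tau\gamma-2\tau^2R^2\ge H^2/(32R^2)$. It therefore raises $1/H$ by at least
$1/(32R^2)$. Thus each value of $y$ costs at most $32R^2/\epsilon+1\le34R^2/\epsilon$
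calls, and each block at most $34R^2\log T/\epsilon\le\sqrt T$.

\emph{Distances.} At a pull, every $u\in\mK$ satisfies
$(y-x)^\top(y-u)\ge\rho-\gamma\ge\frac23\rho$. So $\|y-u\|^2$ changes by at most
$-\frac89\rho+\frac49\rho\le0$. It follows that
$\|\tilde y_{m+1}-u\|\le\|y_{m+1}-u\|$, and taking $u=0$ shows $\tilde y_{m+1}\in R\ball$.

\emph{Regret and violation.} Fix $u\in\hK_{s,e}$, and let $m$ range over the blocks
contained in $[s,e]$. Put $w_m=\|y_{m+1}-\tilde y_m\|$ and
$P_m=\sum_{t\in\mathcal T_m}g_t^+(y_{m+1})$. The objective defining $y_{m+1}$ is
$\alpha$-strongly convex and its penalty vanishes at $u$. With the distance bound, this
gives
\[
\bar\nabla_m^\top(y_{m+1}-u)+\sqrt T\,P_m+\frac\alpha2w_m^2
\le\frac\alpha2\big(\|\tilde y_m-u\|^2-\|\tilde y_{m+1}-u\|^2\big).
\]
Add $\bar\nabla_m^\top(\tilde y_m-y_{m+1})\le G_f^2/\alpha+\alpha w_m^2/4$ and sum over $m$:
\[
\sum_m\Big(\bar\nabla_m^\top(\tilde y_m-u)+\sqrt T\,P_m+\frac\alpha4w_m^2\Big)
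\le2\alpha R^2+\frac{G_f^2\sqrt T}{\alpha}=3RG_fT^{1/4}.
\]
Multiplying by the block length shows that the points $\tilde y_m$ have regret at most
$3RG_fT^{3/4}$ against $u$ on these blocks. Since
$\bar\nabla_m^\top(\tilde y_m-u)\ge-2RG_f$, the same inequality gives
$\sum_mP_m\le5RG_f$ and $\sum_mw_m^2\le20R^2T^{1/4}$. By Cauchy-Schwarz, the violation of
the points $\tilde y_m$ on these blocks is at most
\[
\sum_m\big(P_m+\sqrt T\,G_gw_m\big)\le5RG_f+\sqrt{20}\,RG_gT^{7/8}.
\]
Finally, let $G=G_f$ for the regret and $G=G_g$ for the violation. Replacing $\tilde y_m$
by $x_m$ costs at most $GT\sqrt{3\epsilon}=O(RGT^{3/4}\sqrt{\log T})$. At most $2\sqrt T$
rounds of $[s,e]$ lie outside the blocks considered, and each costs at most $2RG$.
\end{proof}

\end{document}
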